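# A Sharp Lower Bound on Accelerating the Constrained Concave-Convex Procedure

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concave-convex procedure (CCCP), d.c. constraints, local convergence, extrapolation, lower bounds.

## Abstract

Sriperumbudur and Lanckriet proposed to study the local convergence of the concave-convex procedure (CCCP) through the Fréchet differential of its iteration map. We determine which eigenvalues this differential can have at a local minimum, when it exists, and deduce a lower bound.

With convex constraints and a strictly convex component, the eigenvalues lie in $[0,1]$, even for data without second derivatives. With d.c. (difference of convex) constraints, they can be nonreal. For $C^2$ data, a locally strongly convex component and Slater's condition, the possible eigenvalues are exactly $0$, $1$ and the points of the open disc with diameter $[0,1]$.

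The disc obstructs acceleration. Let $1-1/\kappa=\cos^2\theta$ bound the curvature of each linearized function relative to the function from which it is subtracted. With convex constraints, extrapolation attains a local rate of $1-\Theta(1/\sqrt\kappa)$. With d.c. constraints, neither affine extrapolation nor a deterministic method that only evaluates the map can guarantee a rate better than
$$\cos\frac{2\pi\theta}{\pi+2\theta}=1-\frac{2+o(1)}{\kappa}$$
over $k$ steps, even on convex quadratically constrained programs with $O(k^2)$ variables and constraints. Under the hypotheses above, including differentiability of the map, fixed extrapolation schemes come arbitrarily close to this rate.

## 1 Introduction

Consider the d.c. program
$$\min_x\{f_0(x): f_i(x)\le 0,\ i\in[m]\},\qquad f_i:=u_i-v_i,\tag{1}$$
where $u_i,v_i:\mathbb R^n\to\mathbb R$ are convex, each $v_i$ is differentiable, and $[m]:=\{1,\dots,m\}$. Write $D_v(z,x):=v(z)-v(x)-\langle\nabla v(x),z-x\rangle$. Linearizing $v_i$ at $x$ turns $f_i$ into the convex function $g_i(z,x):=f_i(z)+D_{v_i}(z,x)$ of $z$. The *constrained concave-convex procedure* of Smola et al. (2005) iterates the map
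$$\mathcal B(x):=\arg\min_z\{g_0(z,x): g_i(z,x)\le0,\ i\in[m]\}.\tag{2}$$
If $v_i=0$ for $i\ge1$, the feasible set $\Omega$ is convex. With $u:=u_0$ and $v:=v_0$, the map becomes that of CCCP (Yuille and Rangarajan, 2003),
$$\mathcal A(x):=\arg\min_z\{u(z)-\langle\nabla v(x),z\rangle: z\in\Omega\}.\tag{3}$$

Sriperumbudur and Lanckriet (2012) gave parallel global convergence theorems for $\mathcal A$ and $\mathcal B$. For local convergence they suggested Ostrowski's theorem, and they left open how to obtain and control the Fréchet differential that it requires. We ask how much this approach can deliver: (i) Which eigenvalues can the differential have at a local minimum? (ii) How much can the local rate be improved by combining iterates?

The two procedures turn out to differ sharply. Assume the regularity conditions of Section 4.2, which include differentiability of the map. Assume also that $\nabla^2v_i\preceq\rho\nabla^2u_i$ at the minimizer, where $\rho=\cos^2\theta=1-1/\kappa$. The answers are then as follows.

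| | Convex constraints | D.c. constraints |
|---|---|---|
| Closure of the set of possible eigenvalues | $[0,\rho]$ | $\{\lambda:\lvert\lambda\rvert^2\le\operatorname{Re}\lambda\le\rho\}$ |
| Worst-case rate of the plain iteration | $\cos^2\theta$ | $\cos\theta$ |
| Rate approached by extrapolation | $\frac{1-\sin\theta}{1+\sin\theta}$ | $\cos\frac{2\pi\theta}{\pi+2\theta}$ |

Our main result is that the last entry cannot be improved, uniformly in the dimension, by affine extrapolation or by deterministic methods that only evaluate $\mathcal B$. For large $\kappa$, such methods gain asymptotically at most a factor of $4$ over the plain iteration in the worst case. With convex constraints, the gain is of order $\sqrt\kappa$. We do not characterize when the maps are differentiable. In our examples, differentiability is verified directly.

Section 2 reviews earlier work, and Section 3 collects the tools that connect spectra with rates. Section 4 states and proves the results. Section 5 discusses their scope and ends with an open question.

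## 2 Review of Local Convergence and Acceleration Results

For smooth unconstrained problems with $\nabla^2u\succ0$, the differential of $\mathcal A$ is $(\nabla^2u)^{-1}\nabla^2v$, whose spectrum is real. This linearization underlies the local analyses of Salakhutdinov et al. (2003) and Niu (2026). Messerer et al. (2021) give tight local rates for sequential convex programming under linearly independent active gradients and strict complementarity. Yu et al. (2021) obtain rates for a related method under the Mangasarian-Fromovitz condition, using the Kurdyka-Łojasiewicz property. Our results allow nonsmooth data for $\mathcal A$ and nonunique multipliers for $\mathcal B$.

Slow iterations are commonly accelerated by line searches (Aragón Artacho et al., 2018), squared extrapolation (Varadhan and Roland, 2008) or Anderson mixing (Walker and Ni, 2011). An (2026) accelerates unconstrained d.c. iterations with secant steps that also use gradients. Nesterov (2004, Section 2.3) obtains the $\sqrt\kappa$ rate for convex minimax problems by extrapolating a step of the form (2), in which all constraints share the same quadratic $u_i$. This might suggest that (2) can always be accelerated on convex problems.

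The known lower bounds concern other settings. Gratton and Toint (2026) treat the plain unconstrained iteration. Dragomir et al. (2022) rule out acceleration of sublinear rates for Bregman methods with general kernels. Two works are closest to ours:

- Azizian et al. (2020) derive optimal rates for smooth games from the shape of the spectrum. We follow this method, but must find the shape, and it turns out to be nonreal for a minimization algorithm.
- Knyazev and Lashuk (2007) show that a preconditioner changed adversarially at every step removes the advantage of conjugate gradients. In our examples the data are fixed, and the Lagrange multipliers of (2) produce a similar effect.

## 3 Local Convergence Theory of Iterative Algorithms

**Proposition 1** (Ostrowski; see Ortega and Rheinboldt, 1970, Section 10.1). *Let $\Psi$ be defined near a fixed point $x_*$ and Fréchet differentiable there. If the spectral radius of $\Psi'(x_*)$ is less than $q<1$, then $\|\Psi^l(x)-x_*\|=O(q^l)$ for all $x$ close enough to $x_*$.*

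An *accelerator* starts from $y_0$ and produces $y_j$ after evaluating $\mathcal B$ at $y_0,\dots,y_{j-1}$. We consider two classes.

- It is *affine* if $y_j$ lies in the affine hull of $y_0,\mathcal B(y_0),\dots,\mathcal B(y_{j-1})$. The coefficients may use any information about the problem. This class covers over-relaxation, line searches along $\mathcal B(y)-y$, momentum applied to the iterates, squared extrapolation and Anderson mixing.
- It is *black-box* if $y_j$ is an arbitrary deterministic function of $y_0,\mathcal B(y_0),\dots,\mathcal B(y_{j-1})$.

Let $\Sigma\subset\mathbb C\setminus\{1\}$ be compact, convex, symmetric about the real axis and not a single point. Let $\Phi$ map its exterior conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$, and put $r(\Sigma):=1/|\Phi(1)|$. For example, $r([0,\cos^2\theta])=(1-\sin\theta)/(1+\sin\theta)$. The next result is classical.

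**Proposition 2.** *(a) If $r>r(\Sigma)$, there are $k\ge1$ and a real polynomial $p$ of degree at most $k$ with $p(1)=1$ and $\max_\Sigma|p|<r^k$.*

*(b) If $\Sigma$ has interior points, then for each $k$ there are $N\le(k+1)^2+1$ points $\lambda_b\in\Sigma$ and weights $\nu_b\ge0$ summing to one such that*
$$\sum_{b=1}^N\nu_b|p(\lambda_b)|^2\ge r(\Sigma)^{2j}\quad\text{whenever }\deg p\le j\le k\text{ and }p(1)=1.$$

*Proof.* For (a), see Eiermann et al. (1985) or Driscoll et al. (1998). By symmetry, $p$ can be taken real.

For (b), let $\nu$ be the harmonic measure of the exterior of $\Sigma$ at the point $1$. The function $|p/\Phi^j|^2$ is subharmonic in the exterior, including $\infty$, and extends continuously to $|p|^2$ on $\partial\Sigma$. Hence $r(\Sigma)^{2j}\le\int|p|^2d\nu$. This integral depends only on the Hermitian matrix of moments $\int\lambda^a\bar\lambda^{a'}d\nu$, $0\le a,a'\le k$. By Carathéodory's theorem, a probability measure with at most $(k+1)^2+1$ atoms has the same moments. □

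Suppose that the spectrum of $\Psi'(x_*)$ lies in $\Sigma$ and that $r(\Sigma)<r<1$. Write the polynomial in (a) as $p(\lambda)=\sum_jc_j\lambda^j$, and consider the restarted scheme
$$y\mapsto\sum_{j=0}^kc_j\Psi^j(y).\tag{4}$$
It fixes $x_*$ and has differential $p(\Psi'(x_*))$ there. By Proposition 1, it converges locally with error $O(r^l)$ after $l$ evaluations of $\Psi$. We then say that (4) has *local rate $r$*. Its coefficients depend only on $\Sigma$ and $r$.

## 4 Main Results

Section 4.1 treats convex constraints and Section 4.2 treats d.c. constraints. All proofs are in Section 4.3.

### 4.1 A Spectral Theorem for CCCP

**Theorem 3** (Spectrum of CCCP). *Let $u$ be strictly convex, $v$ convex and differentiable, and $\Omega$ closed and convex. If $\mathcal A$ is Fréchet differentiable at a fixed point $x_*$, then all eigenvalues of $\mathcal A'(x_*)$ are real and nonnegative. If $x_*$ is also a local minimizer of $u-v$ on $\Omega$, they lie in $[0,1]$.*

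**Remark 4.** (i) Suppose Ostrowski's condition holds with spectral radius at most $\cos^2\theta<1$. Then (4) achieves every local rate above $(1-\sin\theta)/(1+\sin\theta)$, with no further smoothness assumption.

(ii) The differential need not be similar to a symmetric matrix. For $0<\lambda<1$, take $\Omega=\mathbb R^2$, $u=x_1^4/4+x_2^2/2$ and $v=(\lambda x_1+x_2)^4/(4\lambda)+\lambda x_2^2/2$. The origin is a strict local minimizer, and $\mathcal A(x)=(\lambda x_1+x_2,\lambda x_2)+O(\|x\|^3)$. Thus $\mathcal A'(0)$ is a Jordan block.

### 4.2 Extensions to D.C. Constraints

We use the following conditions on (1) and a point $x_*$.

- **(A1)** All $u_i,v_i$ are $C^2$ near $x_*$, $u_0$ is strictly convex, and $\nabla^2u_0(x_*)\succ0$.
- **(A2)** The point $x_*$ is a local minimizer of (1), and some $\bar z$ satisfies $g_i(\bar z,x_*)<0$ for all $i\in[m]$ (Slater's condition).
- **(A3)** The map $\mathcal B$ is defined near $x_*$ and Fréchet differentiable at $x_*$.

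Condition (A2) implies the Mangasarian-Fromovitz condition. Hence $x_*$ is a Karush-Kuhn-Tucker (KKT) point and $\mathcal B(x_*)=x_*$.

For $0<\rho<1$, let $\mathscr P(\rho)$ be the class of problems that satisfy (A1)–(A3) and
$$\nabla^2v_i(x_*)\preceq\rho\,\nabla^2u_i(x_*),\qquad 0\le i\le m.$$
Put $\Sigma_\rho:=\{\lambda\in\mathbb C:|\lambda|^2\le\operatorname{Re}\lambda\le\rho\}$. This is the closed disc with diameter $[0,1]$, cut off at $\operatorname{Re}\lambda=\rho$.

**Theorem 5** (Spectrum of constrained CCP–I). *Under (A1)–(A3), every eigenvalue of $\mathcal B'(x_*)$ equals $0$ or $1$, or satisfies $|\lambda-\frac12|<\frac12$. For problems in $\mathscr P(\rho)$, every eigenvalue lies in $\Sigma_\rho$.*

The converse needs only quadratic data. By a *convex QCQP* we mean a program (1) in which all $u_i$, $v_i$ and $f_i$ are convex polynomials of degree at most two.

**Theorem 6** (Spectrum of constrained CCP–II). *For every $\lambda$ in the interior of $\Sigma_\rho$, there is a convex QCQP in $\mathscr P(\rho)$, with variables $(x,t)\in\mathbb C\times\mathbb R\cong\mathbb R^3$ and unique minimizer $0$, such that*
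$$\mathcal B(x,t)=\big(\lambda x,\tfrac12|x|^2\big)\quad\text{for all }(x,t).$$
*The number of constraints stays bounded as $\lambda$ ranges over a compact subset of the interior.*

This differential has eigenvalues $\lambda,\bar\lambda,0$, and the eigenvalue $1$ occurs when $u_0=v_0$ and $m=0$. So the first set in Theorem 5 is exact, and the second is exact up to its boundary. In particular, the supremum of the spectral radius over $\mathscr P(\rho)$ is $\sqrt\rho$.

With convex constraints, Theorems 3 and 5 confine the spectrum to $[0,\rho]$. Every point of this interval occurs for one-dimensional quadratics.

**Theorem 7** (Optimal rate of acceleration). *Let $\rho=\cos^2\theta$ with $0<\theta<\pi/2$, and put*
$$r_*:=\cos\frac{2\pi\theta}{\pi+2\theta}.$$

*(a) Let $0<r<r_*$ and $k\ge1$. For every affine or black-box accelerator, there is a convex QCQP in $\mathscr P(\rho)$ with a unique minimizer $x_*$ and a feasible starting point $y_0\ne x_*$ such that*
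$$\|y_j-x_*\|\ge r^j\|y_0-x_*\|,\qquad 0\le j\le k.$$
*The program has $O(k^2)$ variables and constraints, with constants depending only on $\rho$ and $r$. The distance $\|y_0-x_*\|$ can be taken arbitrarily small.*

*(b) If $r_*<r<1$, a single scheme (4) has local rate $r$ on every problem in $\mathscr P(\rho)$.*

As $\kappa=1/(1-\rho)\to\infty$, we have $-\log r_*\sim2/\kappa$. Reducing the error by a factor $\epsilon$ therefore takes $(\frac12-o(1))\kappa\log(1/\epsilon)$ evaluations in the worst case. The plain rate $\sqrt\rho$ corresponds to about $2\kappa\log(1/\epsilon)$ evaluations. The accelerated rate for convex constraints corresponds to about $\frac12\sqrt\kappa\log(1/\epsilon)$.

### 4.3 Proofs

For a symmetric operator $Q$, we write $Q[w]:=\langle Qw,w\rangle$.

**Proof of Theorem 3.** We normalize CCCP as in the generalized power method (Journée et al., 2010), and then apply a retraction argument of Ważewski type (Conley, 1978).

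*Step 1: reductions.* Translate so that $x_*=0$, and put $M:=\mathcal A'(0)$. Subtract affine functions of slope $\nabla v(0)$ from $u$ and $v$, so that $u(0)=v(0)=0$ and $\nabla v(0)=0$. Then $0$ is the unique minimizer of $u$ on $\Omega$. Consequently,
$$a(y):=\sup_{z\in\Omega}\{\langle y,z\rangle-u(z)\}$$
is finite near $0$, and it is $C^1$ there because $u$ is strictly convex. Near $0$ we have $\mathcal A=\nabla a\circ\nabla v$.

For the first assertion, we may assume that $v$ is strictly convex. Indeed, let $\omega$ be the modulus of continuity of $\nabla a$ near $0$. Choose a continuous, strictly increasing $\zeta$ with $\zeta(0)=0$ and $\omega(\zeta(s))\le s^2$ for small $s$. Adding $\int_0^{\|x\|}\zeta$ to $v$ changes $\mathcal A(x)$ by at most $\|x\|^2$, so it leaves $M$ unchanged.

Suppose that $M$ has an eigenvalue $\lambda\notin[0,\infty)$. The function $s\mapsto|\lambda+s|-s$ is strictly decreasing for small $s>0$. We can therefore fix $s>0$ such that $S:=M+sI$ is invertible and $|\lambda+s|$ is not an eigenvalue of $S$.

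Let $V_-,V_0,V_+$ be the real spectral subspaces of $S$ for eigenvalues of modulus less than, equal to and greater than $|\lambda+s|$. Then $V_0\ne\{0\}$. Using the real Jordan form, choose a Euclidean norm $|\cdot|$ for which these subspaces are orthogonal and
$$|Sw_-|<|Sw_0|<|Sw_+|$$
for all unit vectors $w_-,w_0,w_+$ in the respective subspaces. Let $\mathbb S$ be its unit sphere.

*Step 2: a monotone map on the sphere.* The function $\ell(x):=\langle\nabla v(x),x\rangle-v(x)$ is continuous and increases strictly from $0$ along each ray. For small $c>0$, the ray through $\xi\in\mathbb S$ meets $\{\ell=c\}$ at exactly one point $x_c(\xi)$. This point is continuous in $\xi$ and tends to $0$ uniformly as $c\to0$.

Let $T_c(\xi)\in\mathbb S$ be the direction of $\mathcal A(x)+sx$, where $x=x_c(\xi)$. Equivalently, it is the direction of $S\xi+e_c(\xi)$, where $e_c$ is continuous and tends to $0$ uniformly.

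Put $x'=x_c(T_c\xi)$, $y=\nabla v(x)$ and $y'=\nabla v(x')$. Then $\mathcal A(x)+sx=\tau x'$ for some $\tau>0$. The equality $\ell(x)=\ell(x')$ gives
$$\langle x',y'-y\rangle=D_v(x',x),\qquad\langle x,y-y'\rangle=D_v(x,x').$$
By convexity of $a$,
$$a(y')-a(y)\ge\langle\mathcal A(x),y'-y\rangle=\tau D_v(x',x)+sD_v(x,x').$$
The right side is positive unless $x'=x$. So the continuous function $a\circ\nabla v\circ x_c$ increases strictly under $T_c$, except at fixed points. Hence every limit point of an orbit of $T_c$ is a fixed point.

*Step 3: a trapped orbit.* Define
$$C_1:=\{\xi\in\mathbb S:|\xi_-|\le|\xi_0+\xi_+|\},\qquad C_2:=\{\xi\in\mathbb S:|\xi_+|>|\xi_-+\xi_0|\}.$$
The map $S$ preserves both inequalities with a uniform margin. For small $c$ and every $\eta\in[0,1]$, the map sending $\xi$ to the direction of $S\xi+\eta e_c(\xi)$ therefore preserves $C_1$ and $C_2$.

We claim that some orbit of $T_c$ stays in the compact set $K:=C_1\setminus C_2$. If $V_+=\{0\}$, any point of $\mathbb S\cap V_0$ starts such an orbit. Otherwise, fix a unit vector $w_0\in V_0$. For $w\in V_+$ with $|w|\le2$, let $\xi(w)$ be the direction of $w_0+w$. These points lie in $C_1$, and those with $|w|=2$ lie in $C_2$.

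Suppose all their orbits enter $C_2$. Since $C_2$ is open and forward invariant, compactness gives one $k$ with $T_c^k\xi(w)\in C_2$ for all $w$. Then $w\mapsto(T_c^k\xi(w))_+$ has no zero on the ball. On the boundary, letting $\eta$ decrease to $0$ deforms this map, within $V_+\setminus\{0\}$, to a positive multiple of $S^kw$. Its Brouwer degree is thus $\pm1$, a contradiction.

By Step 2, $T_c$ has a fixed point in $K$ for every small $c$. Letting $c\to0$, we obtain an eigenvector of $S$ in $K$ with a positive eigenvalue. That eigenvalue differs from $|\lambda+s|$, so the eigenvector lies in $V_-$ or $V_+$. Neither subspace meets $K$. This proves the first assertion.

*Step 4: local minimizers.* Return to the unperturbed $v$, put $f=u-v$, and suppose that $M$ has an eigenvalue greater than $1$. Split $x=x_++x_\circ$ according to eigenvalues greater than $1$ and at most $1$. In an adapted norm, there are $q>1$, $L>1$ and $\delta>0$ with the following properties. If $x$ lies in the cone $C:=\{|x_\circ|\le|x_+|\}$ and $|x|\le\delta$, then
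$$\mathcal A(x)\in C,\qquad|\mathcal A(x)_+|\ge q|x_+|,\qquad|\mathcal A(x)|\le L|x|.$$
Moreover, $f\ge0$ on $\Omega\cap\{|x|\le L\delta\}$.

The compact set $Z:=C\cap\Omega\cap\{\delta/L\le|x|\le\delta\}$ contains no fixed point. Since $u$ is strictly convex, $f-f\circ\mathcal A\ge c'$ on $Z$ for some $c'>0$. Start an orbit at a nonzero point of $C$ so close to $0$ that its first iterate has norm below $\delta$ and value below $c'$. The orbit eventually leaves the ball of radius $\delta$, and its last point before doing so lies in $Z$. The next point is feasible, has norm at most $L\delta$, and has $f<0$. This is a contradiction. □

**Proof of Theorem 5.** Take $x_*=0$, $M=\mathcal B'(0)$ and $D=I-M$. We use the notation and conclusions of Lemma 9 in the Appendix.

Put $R:=2M-I$. This is the differential of the step-doubling map $2\mathcal B-I$, familiar for quadratic majorants from de Leeuw and Heiser (1980). Since $Mh-Rh=Dh$, every $\mu\in\Lambda$ satisfies
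$$L_\mu(Mh,Rh)=L_\mu(Mh,h)\le\gamma(h).$$
Take the multiplier that Lemma 9 associates with $Rh$, and apply (12) with $w=Mh$. As $Mh-MRh=2MDh$ and $P_\mu\succeq\nabla^2u_0(0)$, we get
$$\gamma(Rh)+4\,\nabla^2u_0(0)[MDh]\le\gamma(h).$$
Apply this to $h,Rh,R^2h,\dots$ and sum. Since $\gamma\ge0$, it follows that $MDR^jh\to0$ for all $h$. Each eigenvalue therefore satisfies $\lambda(1-\lambda)(2\lambda-1)^j\to0$, which is the first assertion. In particular, $|\lambda|^2\le\operatorname{Re}\lambda$.

Now let the problem belong to $\mathscr P(\rho)$, and put $\sigma:=(1-\rho)/\rho$. Then $F_\mu\succeq\sigma Q_\mu$ and $F_\mu\succeq(1-\rho)P_\mu\succ0$.

Let $\lambda\ne0$ be an eigenvalue. Identify a corresponding invariant line or plane $E$ with $\mathbb R$ or $\mathbb C$, so that $M$ acts as multiplication by $\lambda$. Choose $h\in E$ with $|h|=1$ that maximizes $\gamma$. Put $c=\gamma(h)$, and let $\mu$ be the multiplier associated with $h$.

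The quadratic form $h'\mapsto L_\mu(Mh',h')$ is at most $c|h'|^2$ on $E$, with equality at $h$. Differentiating at $h$ and using (11), we obtain for $h'\in E$
$$c\operatorname{Re}(\bar hh')=\langle F_\mu Mh,Mh'\rangle+\langle Q_\mu Dh,Dh'\rangle=\langle Q_\mu Dh,h'\rangle.$$
The choices $h'=Mh$ and $h'=Dh$ give
$$c\operatorname{Re}\lambda=\langle Q_\mu Dh,Mh\rangle=F_\mu[Mh]>0,\qquad c(1-\operatorname{Re}\lambda)=Q_\mu[Dh].$$
By the Cauchy-Schwarz inequality,
$$(c\operatorname{Re}\lambda)^2\le Q_\mu[Dh]\,Q_\mu[Mh]\le\sigma^{-1}c^2(1-\operatorname{Re}\lambda)\operatorname{Re}\lambda.$$
Hence $\operatorname{Re}\lambda\le1/(1+\sigma)=\rho$. □

**Proof of Theorem 6.** Regard $\mathbb C$ as $\mathbb R^2$ with inner product $\operatorname{Re}(\bar ww')$. Put $d:=1-\lambda$, $\sigma:=(1-\rho)/\rho$ and $c:=\operatorname{Re}\lambda-|\lambda|^2>0$.

*Step 1: one quadratic form.* We seek a real symmetric operator $Q\succ0$ on $\mathbb C$ that maps $d$ to $1$ and satisfies
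$$Q[dw]+\sigma Q[\lambda w]<|w|^2\qquad(w\ne0).\tag{5}$$
First try $Q[w]=(\operatorname{Re}w)^2/\operatorname{Re}d$, which maps $d$ to $1$. The largest eigenvalue of the form $(\operatorname{Re}dw)^2+\sigma(\operatorname{Re}\lambda w)^2$ equals that of the Gram matrix
$$G=\begin{pmatrix}|d|^2&\sqrt\sigma\,c\\ \sqrt\sigma\,c&\sigma|\lambda|^2\end{pmatrix}.$$
The matrix $(\operatorname{Re}d)I-G$ has first entry $c$ and determinant $c(\operatorname{Re}d-\sigma\operatorname{Re}\lambda)$. Both are positive, because $\operatorname{Re}\lambda<\rho$. Thus (5) holds. Adding a small positive multiple of $(\operatorname{Im}\bar dw)^2$ makes $Q$ positive definite and preserves both requirements.

*Step 2: a polygon of forms.* Write $Qw=\alpha w+\eta_0\bar w$ with $\alpha$ real, and define $Q_\eta w:=\alpha w+\eta\bar w$ for $\eta\in\mathbb C$. The equation $Qd=1$ gives $|\eta_0|=|1-\alpha d|/|d|$.

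Changing the argument of $\eta$ rotates the form $Q_\eta$, and rotations commute with multiplication by $d$ and $\lambda$. So positive definiteness and (5) hold for all $Q_\eta$ with $|\eta|=|\eta_0|$. By continuity, they hold on a circle $|\eta|=\beta$ with $\beta>|\eta_0|$. Choose $m\ge3$ and $\varepsilon>0$ such that
$$|1-\alpha d|+\varepsilon|\lambda|^2<|d|\,\beta\cos(\pi/m).\tag{6}$$
Put $\eta_j:=\beta e^{2\pi ij/m}$ for $j\in[m]$, and define
$$F_\eta[z]:=|z/\lambda|^2-Q_\eta[dz/\lambda].$$
By (5), $F_{\eta_j}\succ\sigma Q_{\eta_j}\succ0$.

*Step 3: the program.* Set
$$\begin{aligned}u_0&=t+\tfrac12t^2+\tfrac\varepsilon2|x|^2,&v_0&=0,\\ u_j&=\tfrac12F_{\eta_j}[x]+\tfrac12Q_{\eta_j}[x]-t,&v_j&=\tfrac12Q_{\eta_j}[x].\end{aligned}\tag{7}$$
The constraints read $F_{\eta_j}[x]\le2t$, so this is a convex QCQP with unique minimizer $0$. Conditions (A1) and (A2) hold, with $\bar z=(0,1)$. The inequality $F_{\eta_j}\succeq\sigma Q_{\eta_j}$ is equivalent to $\nabla^2v_j\preceq\rho\nabla^2u_j$.

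At $(x,t)$, subproblem (2) minimizes $u_0(z,s)$ subject to
$$F_{\eta_j}[z]+Q_{\eta_j}[z-x]\le2s,\qquad j\in[m].$$
At $z=\lambda x$ and $s=\frac12|x|^2$, every constraint holds with equality. We look for multipliers $(1+s)\pi_j$, where $\pi$ is a probability vector. These give stationarity in $s$.

Put $\eta=\sum_j\pi_j\eta_j$ and $\varepsilon'=\varepsilon/(1+s)$. Both $F_\eta$ and $Q_\eta$ are affine in $\eta$. The derivative of the Lagrangian in the $z$-direction $\lambda w$, divided by $1+s$, is therefore
$$\varepsilon'|\lambda|^2\langle x,w\rangle+\langle x,w\rangle-\langle Q_\eta(dx),dw\rangle-\langle Q_\eta(dx),\lambda w\rangle.$$
Since $d+\lambda=1$, it vanishes for all $w$ exactly when
$$(1+\varepsilon'|\lambda|^2-\alpha d)\,x=\eta\,\bar d\,\bar x.$$
By (6), this equation has a solution with $|\eta|<\beta\cos(\pi/m)$. That solution lies in the polygon with vertices $\eta_j$, so a suitable $\pi$ exists. The KKT conditions and strict convexity now give $\mathcal B(x,t)=(\lambda x,\frac12|x|^2)$, and (A3) follows.

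Step 3 uses only $\beta<\alpha$, (5) for the $Q_{\eta_j}$, and (6). For fixed $\alpha,\beta,m,\varepsilon$, these conditions are open in $\lambda$. Compactness gives the last assertion. □

**Proof of Theorem 7.** *Step 1: computing $r(\Sigma_\rho)$.* The corners of $\Sigma_\rho$ are $z_0=e^{i\theta}\cos\theta$ and $\bar z_0$. The map $w=(\lambda-\bar z_0)/(\lambda-z_0)$ sends the exterior of $\Sigma_\rho$ onto the sector $-2\theta<\arg w<\pi$. It sends $\infty$ to $1$ and $1$ to $e^{i(\pi-2\theta)}$.

Next, $\zeta=(e^{2i\theta}w)^{\pi/(\pi+2\theta)}$ maps this sector onto the upper half-plane. The two points go to $e^{i\varphi}$ and $-e^{-i\varphi}$, where $\varphi=2\pi\theta/(\pi+2\theta)$. We can thus take $\Phi=(\zeta-e^{-i\varphi})/(\zeta-e^{i\varphi})$, which gives
$$r(\Sigma_\rho)=\cos\varphi=r_*.$$
Part (b) follows from Theorem 5 and the discussion of (4).

*Step 2: the hard program.* Shrink $\Sigma_\rho$ slightly about its interior point $\rho/2$, obtaining a set $\Sigma'$ in its interior. The conformal map changes by the same homothety, so we can arrange that $r':=r(\Sigma')>r$.

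Apply Proposition 2(b) to $\Sigma'$, and form the direct sum of the programs of Theorem 6 for $\lambda_1,\dots,\lambda_N$. That is, add their objectives and keep all their constraints, in separate variables. The result belongs to $\mathscr P(\rho)$ and has $O(k^2)$ variables and constraints. On $\mathbb C^N\times\mathbb R^N$,
$$\mathcal B(x,t)=\big(Mx,(\tfrac12|x_b|^2)_b\big),\qquad M=\operatorname{diag}(\lambda_b).$$

Start at $y_0=(\xi,t^0)$, where $\xi_b=\delta\sqrt{\nu_b}$ and each $t^0_b$ is the least feasible value. Then $\|\xi\|=\delta$ and $t^0=O(\delta^2)$. For all sufficiently small $\delta>0$, we have $\|y_0\|\le(r'/r)\delta$.

Let $K_j$ be the real span of $\{(I-M)M^i\xi:0\le i<j\}$, with $K_0=\{0\}$. Then
$$x\in\xi+K_j\ \Longrightarrow\ Mx\in\xi+K_{j+1}.\tag{8}$$
Every $x\in\xi+K_j$ has the form $p(M)\xi$ with $\deg p\le j$ and $p(1)=1$. For $1\le j\le k$, Proposition 2(b) gives
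$$x\in\xi+K_j\ \Longrightarrow\ \|x\|\ge(r')^j\delta\ge r^j\|y_0\|.\tag{9}$$
For an affine accelerator, (8) and induction place the $x$-part of $y_j$ in $\xi+K_j$. This proves (a) for that class.

*Step 3: black-box accelerators.* We use a resisting oracle, as in Nemirovsky (1992). For a real linear isometry $U:\mathbb C^N\to\mathbb R^{2N+k}$, substitute $x=\xi+U^TX$ in the program, and add $\frac12\|(I-UU^T)X\|^2$ to $u_0$. This is again a convex QCQP in $\mathscr P(\rho)$, now in the variables $(X,t)$. Its minimizer is $(-U\xi,0)$, and its iteration map is
$$\mathcal B_U(X,t)=\big(U(Mx-\xi),(\tfrac12|x_b|^2)_b\big),\qquad x=\xi+U^TX.\tag{10}$$
The starting point $(0,t^0)$ is feasible and has distance $\|y_0\|$ from the minimizer.

We construct $U$ while running the accelerator. When it produces $(X_j,t_j)$, the isometry has been defined on $K_j$. Extend it to $K_{j+1}$ by mapping $K_{j+1}\cap K_j^\perp$ orthogonally to $UK_j$ and to $X_1,\dots,X_j$. After $X_k$ is produced, complete $U$ in the same way, orthogonally to all the $X_i$. The $k$ spare dimensions make this possible.

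For the completed isometry, $U^TX_j$ lies in $K_j$ and is determined by $U|_{K_j}$. By (8), the answer (10) to query $j$ is determined by $U|_{K_{j+1}}$. It can therefore be given at step $j$, and it agrees with the final program. Finally,
$$\|X_j+U\xi\|\ge\|\xi+U^TX_j\|,$$
and (9) completes the proof. □

## 5 Scope of the Lower Bound

Nonreal eigenvalues require nonunique multipliers. If $\Lambda=\{\mu\}$, then (11) holds with the same $\mu$ for every $h$. An eigenvector $\xi$ with eigenvalue $\lambda\ne0$ then satisfies $\lambda=\xi^*Q_\mu\xi/\xi^*P_\mu\xi\ge0$. Slater's condition permits nonunique multipliers, and in (7) the multipliers of the subproblem vary with the direction of $x$. Three constraints are enough to produce a rotation.

**Example 8.** Take $\lambda=\frac12+\frac i8$, $\rho=\frac45$, $\alpha=2$, $\beta=1$, $m=3$ and $\varepsilon=\frac1{50}$. The left side of (5) is at most $\frac{255}{256}|w|^2$. The two sides of (6) are approximately $0.2553$ and $0.2577$. Hence (7) is a convex QCQP with three variables and three constraints, on which the $x$-iterates spiral into the solution as $\lambda^lx^{(0)}$.

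Theorem 7(a) is a worst-case statement in which the dimension grows with the number of steps. It does not restrict methods that use the problem data to change the decomposition or to leave the affine hull of the iterates.

The lower bound remains valid when (A3) is dropped, since that only enlarges the class. Our proof of the upper bound needs (A3). We leave open whether rates arbitrarily close to $r_*$ can be achieved without it.

## 6 Conclusion

At a local minimum, the differential of CCCP has its spectrum in $[0,1]$ whenever it exists and $u$ is strictly convex. Under (A1)–(A3), d.c. constraints enlarge this segment to the disc that has it as a diameter. On $\mathscr P(\rho)$, the optimal dimension-free local rate of affine and black-box acceleration is $\cos(2\pi\theta/(\pi+2\theta))$. The square-root speed-up available for CCCP therefore does not extend to the constrained procedure, even on convex quadratically constrained programs.

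## Appendix: Supplementary Result

The following lemma is a second-order sensitivity calculation in the style of Bonnans and Shapiro (2000). We prove it directly.

Assume (A1)–(A3) with $x_*=0$, and put $M=\mathcal B'(0)$ and $D=I-M$. For $\mu\in\mathbb R^m_+$, write $f_\mu=f_0+\sum_i\mu_if_i$, and define $u_\mu,v_\mu,g_\mu$ in the same way. Let $\Lambda$ be the set of KKT multipliers of (1) at $0$. It is nonempty and compact by (A2). Put
$$P_\mu=\nabla^2u_\mu(0),\qquad Q_\mu=\nabla^2v_\mu(0),\qquad F_\mu=P_\mu-Q_\mu,$$
$$L_\mu(w,h)=F_\mu[w]+Q_\mu[w-h],\qquad\gamma(h)=\max_{\mu\in\Lambda}L_\mu(Mh,h).$$

**Lemma 9.** *For every $h$, we have $\gamma(h)\ge0$, and there is $\mu\in\Lambda$ such that, for all $w$ in the range of $M$,*
$$\langle F_\mu Mh-Q_\mu Dh,w\rangle=0,\tag{11}$$
$$L_\mu(w,h)=\gamma(h)+P_\mu[w-Mh].\tag{12}$$

*Proof.* Let $J$ index the constraints active at $0$, and let $\mathcal N$ be the span of their gradients there. The KKT conditions give $\nabla f_0(0)\in\mathcal N$.

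Put $z_\tau=\mathcal B(\tau h)=\tau Mh+o(\tau)$. This point is feasible for (1) for both signs of $\tau$. Hence $\langle\nabla f_i(0),Mh\rangle=0$ for $i\in J$, and the range of $M$ is orthogonal to $\mathcal N$.

For small $\tau>0$, the point $\bar z$ is strictly feasible for the subproblem at $\tau h$, with a uniform margin. That subproblem therefore has a multiplier $\mu_\tau$, supported on $J$. These multipliers are bounded, since
$$-\sum_i\mu_{\tau,i}\,g_i(\bar z,\tau h)\le g_0(\bar z,\tau h)-g_0(z_\tau,\tau h).$$
Pass to a sequence $\tau\downarrow0$ along which $\mu_\tau\to\mu$. Stationarity gives
$$0=\nabla u_{\mu_\tau}(z_\tau)-\nabla v_{\mu_\tau}(\tau h)=\nabla f_{\mu_\tau}(0)+\tau(F_\mu Mh-Q_\mu Dh)+o(\tau).$$
Thus $\nabla f_{\mu_\tau}(0)=O(\tau)$ and $\mu\in\Lambda$. Since $\nabla f_{\mu_\tau}(0)\in\mathcal N$, we also get $F_\mu Mh-Q_\mu Dh\in\mathcal N$. This proves (11).

Uniformly over bounded $\nu\ge0$ supported on $J$, Taylor's formula gives
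$$g_\nu(z_\tau,\tau h)=f_0(0)+\langle\nabla f_\nu(0),z_\tau\rangle+\tfrac12\tau^2L_\nu(Mh,h)+o(\tau^2).$$
The inner product vanishes for $\nu\in\Lambda$. For $\nu=\mu_\tau$, it equals $\langle\nabla f_{\mu_\tau}(0),z_\tau-\tau Mh\rangle=o(\tau^2)$.

For $\nu\in\Lambda$, feasibility and complementary slackness give
$$g_\nu(z_\tau,\tau h)\le g_0(z_\tau,\tau h)=g_{\mu_\tau}(z_\tau,\tau h).$$
Hence $L_\mu(Mh,h)=\gamma(h)$. Local minimality gives $g_0(z_\tau,\tau h)\ge f_0(z_\tau)\ge f_0(0)$, so $\gamma(h)\ge0$. Finally, expanding $L_\mu(\cdot,h)$ about $Mh$ and using (11) yields (12). □
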